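# Pure Exploration with Few Batches in Matching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rank-1 matching bandit, the best pair among $n$ items can be identified with a sample complexity whose leading term is linear in $n$. We ask how much of this survives when samples are collected in $r$ batches. For every instance and every $r$, we determine the optimal number of samples up to $\mathrm{polylog}(n)$ factors. The lower bound holds even if the item values are known up to relabeling. When all gaps are of the order of the second best value, batching costs a factor $n^{1/(2r-1)}$ in the worst case, whereas ordinary bandits pay only a logarithm. Over all instances it costs $n^{\gamma_r}$, where $\gamma_1,\gamma_2,\ldots=2,1,\frac12,\frac13,\frac13,\frac14,\frac15,\ldots$ A near-linear sample complexity can require order $\log n/\log\log n$ batches even with constant gaps.

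## 1 Introduction

Many platforms pair up players or workers and see only how each pair performs. Sentenac, Yi, Calauzènes, Perchet and Vojnović (2021) modeled this as a *monopartite matching bandit*. Each of $n=2N$ items has an unknown value $u_i$, and sampling the pair $\{i,j\}$ returns a noisy copy of $u_iu_j$. Suppose $u_1\ge u_2>u_3\ge\dots\ge u_n$. Their Theorem 3.4 states that the best pair can be found, with probability $1-\delta$, after

$$
c_{\mathfrak u}A(u)\log(1/\delta)+c_{\mathfrak p}\log\log(1/\delta)\ \text{ samples},\qquad A(u)=\sum_{i\ge3}\frac1{u_1^2(u_2-u_i)^2}. \tag{1}
$$

Here $c_{\mathfrak u}$ is universal and $c_{\mathfrak p}$ depends on the instance. The sum $A(u)$ has one term per item, although there are quadratically many pairs.

Their algorithm revises its choices continually. A platform that schedules its pairs once a day can take many samples, but can react to them only a few times. We study how far a bound like (1) extends to this situation.

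For $n$ independent arms with constant gaps, little is lost: one batch of $O(n\log n)$ samples finds the best arm. Pairs behave differently. Two items are compared by playing both against a third one, which we call the *reference*, and $A(u)$ is the cost of doing so with the best reference. A good reference must itself be found by comparisons against a worse one. We show that this chain of improvements can be long, and that each link takes a batch.

### 1.1 Related work

Bipartite rank-1 bandits were introduced by Katariya et al. (2017a). Katariya et al. (2017b) discussed "needle in a haystack" instances, on which the structure is of little help, and Trinh et al. (2020) obtained asymptotically optimal regret. For the monopartite model, Rodet and Gaudel (2022) improved the regret bound of Sentenac et al. when full matchings are played. Poiani et al. (2025) showed that the confidence-independent cost matters in unimodal bandits. None of these works limits the number of batches.

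Batched regret minimization was studied by Perchet et al. (2016) and Gao et al. (2019). For best-arm identification with a known gap, Agarwal et al. (2017) showed that $\Theta(\log^*n)$ rounds are necessary and sufficient for the optimal worst-case sample complexity. The larger round lower bounds of Tao et al. (2019) and Tuynman and Degenne (2025) come from having to handle many scales of difficulty. Our lower bound remains polynomial when the gaps are constant and known. We know of no earlier batch lower bound for sampling the entries of a rank-1 matrix.

We reuse several ideas. Swapping arms in a randomly permuted instance is a method of Simchowitz et al. (2017) and Chen et al. (2017). Random subsets of geometric sizes were used by Katz-Samuels and Jamieson (2020), and by Graf et al. (2025) to find a large matrix entry. Our elimination rule is adapted from Sentenac et al.

### 1.2 Organization of the paper and contributions

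Section 2 sets up the problem. Sections 3 to 5 state the results, which are proved in the appendices.

i) Section 3 defines a complexity $C_r(u)$ by an explicit recursion. An algorithm that knows nothing about $u$ succeeds in $r$ batches with $\tilde O(C_r(u))$ samples.

ii) The same section gives our main result: every $r$-batch algorithm needs $\Omega(C_r(u)/\log^2n)$ samples, on every instance. The constant does not depend on $r$, so sequential algorithms are covered too.

iii) Section 4 finds the exact exponent of the worst-case price of batching, for every $r$.

iv) Section 5 solves the instances $u_k=k^{-\alpha}$. At $\alpha=1/4$, the optimal $r$-batch sample complexity is $\tilde\Theta(n^{1+1/(2r)})$.

The logarithmic factors are not optimized. We treat only monopartite pair selection, and the lower bound is for Gaussian noise.

## 2 Objectives and problem statement

**Noise model.** Let $n\ge4$ be even and $1\ge u_1\ge u_2>u_3\ge\dots\ge u_n>0$. A sample of a pair $\{i,j\}$, $i\ne j$, equals $u_iu_j$ plus independent noise. The noise is centered and 1-sub-Gaussian in the upper bound, and standard Gaussian elsewhere. We name items by their ranks, but the algorithm sees only arbitrary labels.

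**Batches.** An $r$-batch algorithm with budget $T$ submits $r$ lists of pairs, possibly empty, of total length at most $T$. Each list, and its length, may depend on internal randomness and on the outcomes of earlier lists. The algorithm then outputs a pair.

**Pure exploration.** Let $T_r(u)$ be the least budget with which an $r$-batch algorithm outputs $\{1,2\}$ with probability at least $3/4$, when the labeling is uniformly random. The algorithm may depend on $u$. Let $T_\infty(u)=\min_rT_r(u)$.

This also controls the PAC setting. If an $r$-batch algorithm is $\delta$-PAC with $\delta\le1/8$, then truncation and Markov's inequality show that it takes at least $T_r(u)/8$ samples on average over labelings. Conversely, a majority vote over $O(\log(1/\delta))$ parallel runs reduces the error to $\delta$ without extra batches.

**Notation.** We write

$$x_i=u_i^2,\qquad \Delta_i=u_2-u_i\quad(i\ge2),\qquad \ell=\log n .$$

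The symbol $c_{\mathfrak u}$ denotes a positive universal constant that may vary between occurrences. A tilde, as in $\tilde O$, hides fixed powers of $\ell$.

## 3 Batched pair selection problem

### 3.1 Complexity of an instance

Given $B>0$, set $p_0=\frac1n\sum_{i\ge2}x_i$ and $m_0=n$, and define

$$
\begin{aligned}
p_{b+1}&=\max\big(\{p_b\}\cup\{x_k:\ B\,p_b\,k\,x_k\ge n\}\big),\\
m_{b+1}&=\max\{m\in\{2,\dots,n\}:\ B\,q_b\,\Delta_m^2<m_b\},\qquad q_b=\max\{p_b,\,x_1/n\}.
\end{aligned}\tag{2}
$$

We call $k$ *admissible at step $b$* if $Bp_bkx_k\ge n$. The complexity of $u$ is

$$C_r(u)=\inf\{B>0:\ m_r=2\},\qquad C_\infty(u)=\inf_rC_r(u).$$

To read (2), think of $B$ as the batch size. After $b$ batches, $p_b$ is the squared value of the available reference and $m_b$ is the number of remaining candidates.

Recognizing an item of value $u_k$ takes about $1/(p_bx_k)$ samples, and one item in $n/k$ is that good. This gives the first line. Each candidate can receive $B/m_b$ samples, which gives the second. The term $x_1/n$ appears because a random reference is occasionally item 1. This helps to discard candidates, but not to find item 1 itself.

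**Lemma 3.1.**

(a) $p_b$ and $q_b$ are nondecreasing in $b$ and in $B$, and $m_b$ is nonincreasing in both.

(b) $kx_k\le2np_0$ for $k\ge2$, and $q_bx_2\le p_bx_1$.

(c) If $Bp_bx_1<n$, then $m_{b+1}=n$.

*Proof.* Part (a) follows by induction. Part (b) follows from $(k-1)x_k\le np_0$. For (c), parts (a) and (b) give $Bq_{b'}\Delta_n^2<n$ for every $b'\le b$. ∎

### 3.2 Sample complexity

Our algorithm, Grid-Elim, samples *grids*, that is, all pairs with one item in a set $F$ and the other in a set $F'$. It does not know which rank is within reach, so it tries random sets of all dyadic sizes. Details are in Appendix A.

> **Algorithm Sketch: Grid-Elim**
>
> Draw random sets of items of sizes $2,4,8,\dots,n$.
>
> For each batch:
> 1. Form all grids from the random sets, the candidates and the references.
> 2. Share the batch equally among these grids.
> 3. Discard every candidate that has been beaten by two items.
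> 4. Take the empirically best items of each grid as the new references.

**Theorem 3.2 (upper bound).** Let $r\le n$ and $T\ge c_{\mathfrak u}\,r\,\ell^6\,C_r(u)$. For every labeling, Grid-Elim with inputs $n,r,T$ outputs the best pair with probability at least $3/4$.

**Theorem 3.3 (lower bound).** For every $u$ and every $r$,

$$T_r(u)\ge c_{\mathfrak u}\,\frac{C_r(u)}{\ell^2}.$$

The proof is in Appendix B. It shows that no algorithm can run ahead of (2). Items that are too good to have been found are sampled at most a constant factor more often than average items. Later, no unresolved candidate is sampled much more often than the others. The constants do not compound across batches, which is why the bound is uniform in $r$.

### 3.3 Sequential case

Let $w(p)=\max\{kx_k:\ x_k>p\}$ for $p<x_1$.

**Proposition 3.4.**

$$C_\infty(u)=\max\left\{\max_{m\ge3}\frac m{x_1\Delta_m^2},\ \sup_{p_0\le p<x_1}\frac n{p\,w(p)}\right\}.$$

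The first term lies between $A(u)/\ell$ and $3A(u)$, by the usual comparison (Audibert et al., 2010). The second is the cost of the hardest improvement of the reference. In (1), it is hidden in $c_{\mathfrak p}$.

## 4 Price of batching

### 4.1 Separated case

Call $u$ *separated* if $u_3\le u_2/2$. All gaps $\Delta_3,\dots,\Delta_n$ are then within a factor 2 of each other, so the only use of adaptivity is to improve the reference.

**Theorem 4.1.** For all $n$ and $r$,

$$\frac1{32}\,n^{1/(2r-1)}\le\sup_{u\text{ separated}}\frac{C_r(u)}{C_\infty(u)}\le8\,n^{1/(2r-1)}.$$

### 4.2 General case

In general, batches are also needed to thin out the candidates. The two needs interact, because many near-optimal candidates make good references easy to find. Define

$$\gamma_1=2,\qquad\gamma_r=\frac1{r-1}\quad(2\le r\le4),\qquad\gamma_r=\frac1{r-2}\quad(r\ge5).$$

**Theorem 4.2.** For all $n$ and $r$,

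$$\frac1{40}\,n^{\gamma_r}\le\sup_u\frac{C_r(u)}{C_\infty(u)}\le9\,n^{\gamma_r}.$$

Note that $\gamma_4=\gamma_5$: a fifth batch does not improve the worst-case exponent. The reason is that, once the allowed overhead falls below order $n^{1/3}$, an instance can force two whole batches to be spent on references before any candidate is discarded.

Proposition 3.4 and both theorems are proved in Appendix C.

**Corollary 4.3.** For every $u$ and every $r\in\{1,2,\dots,\infty\}$,

$$c_{\mathfrak u}\,\ell^{-2}\,C_r(u)\le T_r(u)\le c_{\mathfrak u}\,\ell^7\,C_r(u).$$

Hence the supremum of $T_r(u)/T_\infty(u)$ is $\tilde\Theta(n^{1/(2r-1)})$ over separated instances and $\tilde\Theta(n^{\gamma_r})$ over all instances. For both classes, $\Theta(\log n/\log\log n)$ batches are necessary and sufficient for a polylogarithmic overhead.

*Proof.* Let $r_0=\lceil\ell\rceil$. Theorems 3.2 and 3.3 give everything except the upper bound for $r>r_0$. In that case use only $r_0$ batches. Since $\gamma_{r_0}\le2/r_0$, Theorem 4.2 gives $C_{r_0}\le9e^2C_\infty\le9e^2C_r$. ∎

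## 5 Power-law instances

Long chains of references occur on natural instances. Let $u_k=k^{-\alpha}$, with $0<\alpha<1/2$ fixed. The gaps are bounded below by a constant, so $A(u)=\Theta(n)$. Put

$$\sigma=\frac{1-2\alpha}{2\alpha},\qquad\beta_r=\frac{2\alpha}{1+\sigma+\dots+\sigma^{r-1}}.$$

**Proposition 5.1.** For all $n$ and $r$,

$$(1-2\alpha)\,n^{1+\beta_r}\le C_r(u)\le2\Delta_3^{-2}\,n^{1+\beta_r}.$$

The proof is in Appendix D. With Corollary 4.3, it gives $T_r(u)=\tilde\Theta(n^{1+\beta_r})$ and the following three regimes.

| Exponent | Sequential cost $T_\infty(u)$ | Batches needed for $\tilde O(n)$ samples |
|---|---|---|
| $\alpha<1/4$ | $\tilde\Theta(n)$ | $\Theta(\log\log n)$ |
| $\alpha=1/4$ | $\tilde\Theta(n)$ | $\Theta(\log n/\log\log n)$ |
| $\alpha>1/4$ | $\tilde\Theta(n^{4\alpha})$ | no number suffices |

Taking $\delta=1/8$ shows that any $r$-batch algorithm satisfying (1) must have $c_{\mathfrak p}=\tilde\Omega(n^{1+\beta_r})$ on these instances, for fixed $r$.

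**Consequence for regret.** Consider an algorithm with $r\ge2$ batches and horizon $T$. Let $1\le T'\le T$ with $T'<T_{r-1}(u)$. The pair played at a uniformly random time in $\{1,\dots,T'\}$ is determined by at most $r-1$ batches and $T'$ samples. It is therefore suboptimal with probability above $1/4$. Every suboptimal pair loses at least $u_1\Delta_3$, so the regret, averaged over labelings, is at least $u_1\Delta_3T'/4$. For $u_k=k^{-1/4}$, this gives regret $\tilde\Omega(\min\{T,n^{1+1/(2r-2)}\})$.

## A Grid-Elim algorithm

### A.1 Algorithm description

Let $J=\lceil\log_2n\rceil$ and $T'=T/(r(J+2)^2)$. Order the items uniformly at random. For $h=1,\dots,J$, let $R_h$ consist of the first $\min\{2^h,n\}$ items. Start with candidates $\mathcal S=[n]$ and references $\mathcal P=\emptyset$. In each batch, do the following.

1. Let $\mathcal F=(R_1,\dots,R_J,\mathcal S,\mathcal P)$. For each ordered pair $(F,F')$ of nonempty members of $\mathcal F$, put $t=\lfloor T'/(|F||F'|)\rfloor$. If $t\ge1$, sample $t$ times each pair $\{i,j\}$ with $i\in F$, $j\in F'$, $i\ne j$. This grid has its own empirical means $\hat W_{ij}$ and radius $\eta=\sqrt{14\ell/t}$.

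2. Record permanently that $g$ *beats* $i$ if $\hat W_{gj}>\hat W_{ij}+2\eta$ in some grid, for some $j\notin\{g,i\}$.

3. Each sampled grid *nominates* up to three items. The first two are the items $a\in F$ and $a'\in F'$ of its empirically best pair. The third is the empirically best partner $a''$ of $a'$ in $F\setminus\{a,a'\}$, if there is one.

4. Replace $\mathcal P$ by the nominees of this batch, together with every item that beats at least $n-2$ others. Let $\mathcal S$ be the set of items beaten by at most one item.

After $r$ batches, output $\mathcal S$ if it has two elements, and any pair otherwise. At most $T$ samples are used.

### A.2 Proof of the upper bound

Say that a set *has level $v$* if it contains two items of value at least $v$. We work on the event that:

- every empirical mean is within its radius of the true mean;
- for every $k\ge2$, some $R_h$ of size at most $18\ell n/k$ has level $u_k$.

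Since $r\le n$ and $J+2\le n$, there are at most $n^5/2$ empirical means. Each fails with probability at most $2n^{-7}$.

For the second property, take the smallest $R_h$ of size at least $\min\{n,9\ell n/k\}$. It misses a given set of $\lfloor k/2\rfloor\ge k/3$ items with probability at most $n^{-3}$. Apply this to two disjoint subsets of $[k]$. In total, the event fails with probability at most $3n^{-2}<1/4$.

On this event, $g$ beats $i$ only if $u_g>u_i$. So $\{1,2\}\subseteq\mathcal S$ throughout. Also $J+2\le4\ell$, so $|\mathcal P|\le3(J+2)^2+2\le50\ell^2$.

Run (2) with $B=2C_r(u)$, so that $m_r=2$. Say that a grid *resolves* $\theta$ if it is sampled and $\eta\le\theta/8$. The assumption on $T$ gives $T'\ge c_{\mathfrak u}\ell^4B/32$. If that constant is large enough, then for $0<\theta\le1$,

$$|F||F'|\le14400\,\ell^3B\theta^2\quad\Longrightarrow\quad(F,F')\text{ resolves }\theta.\tag{3}$$

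**Lemma A.1.** Let $F'$ have level $v'$.

(a) Let $i\ge3$, $g\in\{1,2\}$ and $\{1,2,i\}\subseteq F$. If $(F,F')$ resolves $v'(u_g-u_i)$, then $g$ beats $i$.

(b) If $F$ has level $v$ and $(F,F')$ resolves $vv'$, then the set of its nominees has level $v/2$.

*Proof.* (a) It suffices to find $j$ with $u_j\ge v'$ such that $\{g,j\}$ and $\{i,j\}$ are in the grid. If $F'\setminus\{g,i\}$ contains an item of value at least $v'$, take it. Otherwise $g,i\in F'$, and we take $j=3-g\in F$, for which $u_j\ge u_2\ge v'$.

(b) Let $W^*\ge vv'$ be the largest true mean in the grid. Then $u_au_{a'}\ge W^*-2\eta\ge\frac34W^*$. The two level assumptions give $W^*\ge u_av'$ and $W^*\ge vu_{a'}$. Hence $u_{a'}\ge\frac34v'$ and $u_a\ge\frac34v$. If $u_{a'}\ge v$, we are done. Otherwise $F\setminus\{a,a'\}$ contains an item of value at least $v$, so $u_{a''}\ge v-2\eta/u_{a'}\ge v/2$. ∎

Call step $b$ *dominated* if $p_b=x_1$ and $u_2\le u_1/2$. We prove by induction that, after $b$ batches:

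- **(I)** $\mathcal S\subseteq[m_b]$.
- **(II)** If $b$ is dominated, item 1 beats every $i\ge3$, and so $1\in\mathcal P$. Otherwise, for some $v'>0$, the family $\mathcal F$ contains a set $F'$ of level $v'$ with $|F'|\le800\,\ell^2v'^2/p_b$.

Claim (I) at $b=r$ proves the theorem.

*Initial step.* Claim (I) is trivial. Let $k\ge2$ maximize $kx_k$. Then $np_0\le kx_k\sum_{i=2}^n1/i\le\ell kx_k$. So some $R_h$ has level $u_k$ and size at most $18\ell^2x_k/p_0$. This proves (II) whenever $p_b=p_0$.

*Induction for (II).* If $b$ is dominated, so is $b+1$, and the claim persists. Otherwise take $F'$ and $v'$ from (II) at step $b$. We may assume $p_{b+1}>p_0$. Admissibility persists over steps, so $p_{b+1}=x_k$ for some $k$ with $Bp_bkx_k\ge n$.

If $k\ge2$, take $F=R_h$ of level $u_k$ and size at most $18\ell n/k$. By (3), the grid $(F,F')$ resolves $u_kv'$. By Lemma A.1(b), the new $\mathcal P$ has level $u_k/2$.

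If $k=1$, the grid $(R_J,F')$ resolves $u_1v'/2$ by (3). When $u_2\le u_1/2$, Lemma A.1(a) shows that item 1 beats every $i\ge3$. When $u_2>u_1/2$, Lemma A.1(b) shows that the new $\mathcal P$ has level $u_1/4$.

So if $b+1$ is not dominated, $\mathcal P$ has level $\sqrt{p_{b+1}}/4$ and size at most $50\ell^2$, as required.

*Induction for (I).* Let $i\in\mathcal S$ with $i>m_{b+1}$. Then $|\mathcal S|\le m_b\le Bq_b\Delta_i^2$. We use (3) in three cases.

- If $b$ is dominated, $(\mathcal S,\mathcal P)$ resolves $u_1\Delta_i$. So item 2 beats $i$ with reference 1, and item 1 already beats $i$.
- If $b$ is not dominated and $q_b=p_b$, then $(\mathcal S,F')$ resolves $v'\Delta_i$. Lemma A.1(a) applies to $g=1$ and $g=2$.
- If $q_b=x_1/n$, then $(\mathcal S,R_J)$ resolves $u_1\Delta_i$. Item 2 beats $i$ with reference 1. Item 1 beats $i$ with reference 2, because $u_2(u_1-u_i)\ge u_1\Delta_i$.

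In every case $i$ leaves $\mathcal S$. ∎

## B Proof of the lower bound

Fix $B<C_r(u)$ and run (2), so that $m_r\ge3$. Fix an $r$-batch algorithm with budget $T$. By conditioning on its randomness, we may take it to be deterministic. Set

$$\varepsilon=\frac1{48\ell},\qquad\rho=\frac T{\varepsilon B}.$$

We show that the success probability is below $3/4$ if $\rho\ell$ is smaller than a suitable universal constant. This proves Theorem 3.3. In particular, we assume $\rho\le1/128$.

Let $\pi$ be the uniformly random bijection from labels to ranks, and let $H_b$ be the data of the first $b$ batches. Let $Q_{ij}(b)$ count the samples of the pair of ranks $\{i,j\}$ in these batches. Put

$$Q_i(b)=\sum_{j\ne i}Q_{ij}(b),\qquad E_i(b)=\sum_{j\ne i}Q_{ij}(b)\,x_j .$$

For any process $Z$, write $\partial Z(b)=Z(b+1)-Z(b)$. Let $t_b$ be the expected size of batch $b+1$. Then $\sum_bt_b\le T$ and $\sum_i\mathbb E\,\partial Q_i(b)=2t_b$.

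### B.1 A switching lemma

For a permutation $\tau$ of the ranks, define

$$D_\tau(b)=\sum_{i<j}Q_{ij}(b)\,\big(u_iu_j-u_{\tau(i)}u_{\tau(j)}\big)^2.$$

**Lemma B.1.** There is an event $\Omega$ of probability at least $15/16$ with the following property. Let $\tau$ be a product of at most two transpositions. For pairs of ranks $e$, let $Z_e=f(H_b,\pi^{-1}e)$, where $f\ge0$. Then

$$\mathbb E\big[\mathbf 1_\Omega\,\mathbf 1\{D_\tau(b)\le\varepsilon\}\,Z_e\big]\le2\,\mathbb E[Z_{\tau e}].$$

*Proof.* Let $L_\pi(H_b)$ be the likelihood of the data under $\pi$. Let $\Omega$ be the event that, for all such $\tau$ and all $b$,

$$D_\tau(b)\le\varepsilon\ \Longrightarrow\ L_{\tau\pi}(H_b)\ge L_\pi(H_b)/2 .$$

Given $\pi$, the log-likelihood ratio after $t$ samples is $M_t-V_t/2$. Here $M$ is a martingale with conditionally Gaussian increments, and its cumulative conditional variance $V$ equals $D_\tau(b)$ at the end of batch $b$. Apply the maximal inequality to the nonnegative martingale $\exp(-\lambda M_t-\lambda^2V_t/2)$, with $\lambda=1/(2\varepsilon)$:

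$$\mathbb P(\exists t:\ V_t\le\varepsilon,\ M_t\le-1/2)\le e^{-1/(8\varepsilon)}=n^{-6}.$$

There are at most $n^4$ choices of $\tau$, and $(1+\varepsilon)/2\le\log2$. Hence $\mathbb P(\Omega^c)\le n^{-2}\le1/16$.

By the definition of $\Omega$, the expectation in the lemma is at most

$$\frac2{n!}\sum_\pi\int L_{\tau\pi}(h)\,f(h,\pi^{-1}e)\,dh.$$

Substituting $\pi'=\tau\pi$ turns this into $2\,\mathbb E[Z_{\tau e}]$. ∎

Batch $b+1$ is a function of $H_b$, so the lemma applies to $Z_{\{i,j\}}=\partial Q_{ij}(b)$.

### B.2 Searching for references

Let $s$ be the largest $b\le r-1$ with $p_b<x_1$. It exists because $p_0<x_1$. For $b<s$, rank 1 is not admissible, so Lemma 3.1(b) gives

$$q_bx_2\le p_bx_1<n/B\qquad(b<s).\tag{4}$$

Define the *hidden* items by $\mathcal H_b=\{i\le n/2:\ x_i>p_b\}$. These sets decrease with $b$. Every $j\notin\mathcal H_b$ has $x_j\le2p_b$, because $x_{n/2+1}\le2p_0$.

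Call $i$ *quiet at $b$* if $x_iE_i(b)\le\varepsilon/4$. Put

$$\lambda_j=\max_{i\ne j}x_ix_j,\qquad Y_i(b)=\sum_{j\ne i}Q_{ij}(b)\lambda_j,\qquad Y=\sum_iY_i.$$

Let $G_b$ be the event that $\Omega$ holds and that, for every $b'\le b$, all items of $\mathcal H_{b'}$ are quiet at $b'$ and $Y(b')\le\varepsilon n/32$. Thus $G_0=\Omega$. Let $I_i(b)$ be the indicator that $G_b$ holds and $i$ is quiet at $b$.

**Lemma B.2.** For $b\le s$ and distinct $i,j\le n/2$,

$$\mathbb E[I_i(b)\,\partial Q_i(b)]\le\frac{16t_b}n,\qquad\mathbb E[I_i(b)I_j(b)\,\partial Q_{ij}(b)]\le\frac{64t_b}{n^2}.$$

*Proof.* We omit the argument $b$. For $i'>n/2$ we have $u_{i'}\le u_i$, and so $D_{(i\,i')}\le x_iE_i+Y_{i'}$. When $I_i=1$, the average of $Y_{i'}$ over these $i'$ is at most $\varepsilon/16$. Hence at least $n/4$ of them satisfy $D_{(i\,i')}\le\varepsilon$. Lemma B.1 gives

$$\mathbb E[I_i\,\partial Q_i]\le\frac4n\sum_{i'>n/2}2\,\mathbb E\,\partial Q_{i'}\le\frac{16t_b}n.$$

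Next let $\tau=(i\,i')(j\,j')$, with distinct $i',j'>n/2$. Then

$$D_\tau\le x_iE_i+x_jE_j+Y_{i'}+Y_{j'}+x_1x_2Q_{i'j'}.$$

To see this, note that pairs with exactly one item in $\{i,j,i',j'\}$ are covered as before, and that $\{i,i'\}$ and $\{j,j'\}$ keep their means. A sample of $\{i,j\}$, $\{i,j'\}$, $\{i',j\}$ or $\{i',j'\}$ contributes at most $x_ix_j$. These four are covered by $x_iE_i$, $Y_{j'}$, $Y_{i'}$ and the last term, respectively.

There are at least $n^2/8$ ordered choices of $(i',j')$. On $G_b$, the average of $Y_{i'}+Y_{j'}$ over them is at most $\varepsilon/8$. The last term vanishes if $b=0$. If $b\ge1$, then $s\ge1$, and (4) gives $x_1x_2\le nx_1p_0<n^2/B$. Its average is then at most $16T/B\le\varepsilon/8$.

So when $I_iI_j=1$, at least half of the choices satisfy $D_\tau\le\varepsilon$. Lemma B.1 gives

$$\mathbb E[I_iI_j\,\partial Q_{ij}]\le\frac{16}{n^2}\sum_{(i',j')}2\,\mathbb E\,\partial Q_{i'j'}\le\frac{64t_b}{n^2}.\qquad∎$$

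Split the partners of an item $i\le n/2$ into hidden ones and the rest. Hidden items are quiet on $G_b$, and $\sum_jx_j\le2nq_b$. So for $b\le s$,

$$
\mathbb E[I_i(b)\,\partial E_i(b)]\le\frac{32p_bt_b}n+\frac{64t_b}{n^2}\sum_{j\ne i}x_j\le
\begin{cases}96\,p_bt_b/n,&i=1,\\160\,q_bt_b/n,&i\ge2.\end{cases}\tag{5}
$$

**Lemma B.3.** We have $\mathbb P(\Omega\setminus G_s)\le c_{\mathfrak u}\rho\ell$. For $2\le i\le n/2$, the probability that $G_s$ holds and $i$ is not quiet at $s$ is at most $640\rho$.

*Proof.* On $\Omega\setminus G_s$, consider the first step at which $G$ fails. Since the sets $\mathcal H_b$ decrease, one of the following holds:

$$\Phi_1:=\sum_{b<s}\sum_{i\in\mathcal H_{b+1}}I_i(b)\,x_i\,\partial E_i(b)>\frac\varepsilon4,\qquad\Phi_2:=\sum_{b<s}\mathbf 1_{G_b}\,\partial Y(b)>\frac{\varepsilon n}{32}.$$

Let $b<s$ and $i\in\mathcal H_{b+1}$. Then $i$ is not admissible at step $b$, so $p_bx_i<n/(Bi)$. If $i\ge2$, Lemma 3.1(b) and (4) also give $x_1x_i/n\le2x_1p_0/i<2n/(Bi)$, so that $q_bx_i\le2n/(Bi)$. By (5),

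$$\mathbb E\,\Phi_1\le320(1+\ell)\,T/B.$$

For $\Phi_2$, note that $\partial Y=\sum_j\lambda_j\,\partial Q_j$. Items outside $\mathcal H_b$ have $\lambda_j\le2x_1p_b$, and $\sum_j\lambda_j\le2nx_1p_0$. Applying Lemma B.2 to the hidden items, and then (4),

$$\mathbb E[\mathbf 1_{G_b}\,\partial Y(b)]\le4x_1p_bt_b+32x_1p_0t_b\le36\,nt_b/B.$$

Markov's inequality now gives the first claim.

On the event of the second claim, $\sum_{b<s}I_i(b)x_i\,\partial E_i(b)>\varepsilon/4$. By (4) and (5), this sum has expectation at most $160T/B$. ∎

### B.3 Discarding candidates

Put $d_b=\Delta_{m_b}^2$. This sequence is nonincreasing, and (2) gives

$$q_b\,d_{b+1}<m_b/B\le n/B.\tag{6}$$

For $i\ge2$, define

$$\Lambda_i(b)=\sum_{b'<b}\mathbf 1\{i\le m_{b'+1}\}\,d_{b'+1}\,\partial E_i(b'),\qquad\Psi(b)=\sum_{i\ge2}\frac1i\min\Big\{1,\frac{2\Lambda_i(b)}\varepsilon\Big\}.$$

Call $i$ *unresolved at $b$* if $2\le i\le m_b$ and $\Lambda_i(b)<\varepsilon/2$. Two unresolved items $i,i'$ satisfy

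$$D_{(i\,i')}(b)\le d_b\big(E_i(b)+E_{i'}(b)\big)\le\Lambda_i(b)+\Lambda_{i'}(b)\le\varepsilon.\tag{7}$$

If $\Psi(b)\le1/4$, at most $m_b/4$ items of $\{2,\dots,m_b\}$ have $\Lambda_i(b)\ge\varepsilon/2$. So at least $m_b/4$ items are unresolved. Items 2 and 3 are among them, since $m_b\ge3$ and their weights in $\Psi$ exceed $1/4$.

*The first $s+1$ batches.* Let $2\le i\le n/2$. If $G_s$ holds and $i$ is quiet at $s$, then $I_i(b)=1$ for all $b\le s$. By Lemma B.3, (5) and (6),

$$\mathbb E\big[\mathbf 1_{G_s}\min\{1,2\Lambda_i(s+1)/\varepsilon\}\big]\le640\rho+320\rho.$$

For the items $i>n/2$, use $1/i\le2/n$ and $\sum_i\partial E_i=\sum_jx_j\,\partial Q_j$. For $b\le s$, splitting off the hidden items and using Lemma B.2 gives

$$\mathbb E\Big[\mathbf 1_{G_b}\sum_jx_j\,\partial Q_j(b)\Big]\le4p_bt_b+32q_bt_b\le36q_bt_b.$$

By (6), these items contribute at most $144\rho$ in total. Therefore

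$$\mathbb E[\mathbf 1_{G_s}\Psi(s+1)]\le c_{\mathfrak u}\rho\ell.\tag{8}$$

*The remaining batches.* Let $s<b<r$, so that $q_b=x_1$. Let $U_b$ be the indicator of $\Omega\cap\{\Psi(b)\le1/4\}$. When $U_b=1$, (7) shows that an unresolved item $i$ has at least $m_b/4$ items $i'$ with $D_{(i\,i')}(b)\le\varepsilon$, counting $i'=i$. Lemma B.1 gives

$$\mathbb E\big[U_b\,\mathbf 1\{i\text{ unresolved at }b\}\,\partial Q_i(b)\big]\le\frac4{m_b}\sum_{i'}2\,\mathbb E\,\partial Q_{i'}(b)=\frac{16t_b}{m_b}.$$

Only unresolved items contribute to $\partial\Psi(b)$, and $\partial E_i\le x_1\,\partial Q_i$. So by (6),

$$\mathbb E\sum_{s<b<r}U_b\,\partial\Psi(b)\le\sum_{s<b<r}\frac{2\ell}\varepsilon\,d_{b+1}x_1\,\frac{16t_b}{m_b}\le32\rho\ell.\tag{9}$$

*Conclusion.* On $G_s\cap\{\Psi(r)>1/4\}$, the random variables in (8) and (9) sum to more than $1/4$. By Markov's inequality and Lemmas B.1 and B.3, the event $\Omega\cap\{\Psi(r)\le1/4\}$ fails with probability at most $1/16+c_{\mathfrak u}\rho\ell$. This is below $1/4$ when $\rho\ell$ is small enough.

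On that event, $D_{(2\,3)}(r)\le\varepsilon$ by (7). Apply Lemma B.1 with $Z_e$ the indicator that the output is $e$. The success probability $P$ satisfies

$$P<\frac14+2\,\mathbb P(\text{the output is }\{1,3\})\le\frac14+2(1-P).$$

Hence $P<3/4$. ∎

## C Price of batching

### C.1 Proof of Proposition 3.4

Suppose that (2) reaches $m_b=2$. By Lemma 3.1(c), the sequence $p_b$ reaches $x_1$. Given $p\in[p_0,x_1)$, choose $b$ with $p_b\le p<p_{b+1}$. Then $Bp\,w(p)\ge n$. Given $m\ge3$, choose $b$ with $m_{b+1}<m\le m_b$. Then $Bx_1\Delta_m^2\ge m$.

Conversely, suppose that $B$ satisfies all these inequalities. Then $p_b$ increases strictly until it reaches $x_1$. After that, $m_b$ decreases strictly until it reaches 2. ∎

### C.2 Proof of the upper bounds

Let $z=n/C_\infty(u)$ and $\kappa\ge4$. Run (2) with $B=\kappa C_\infty(u)$, so that $k$ is admissible at step $b$ exactly when $\kappa p_bkx_k\ge z$. Suppose that $m_r\ge3$. We bound $\kappa$.

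Let $s$ be the largest $b\le r-1$ with $p_b<x_1$, and let $K=\max\{k:\ u_k>u_2/2\}$. We use five facts.

**(F1)** *$p_{b+1}\ge\kappa p_b$ for $b<s$.* No $k$ with $x_k>p_{b+1}$ is admissible at step $b$. So Proposition 3.4 gives $z/p_{b+1}\le w(p_{b+1})<z/(\kappa p_b)$.

**(F2)** *$m_{b+1}\le m_bx_1/(\kappa q_b)$ for $b<r$.* This follows from (2) and from $Bx_1\Delta_m^2\ge\kappa m$ for $m\ge3$. In particular, $m_{b+1}\le m_b/\kappa$ for $s<b<r$.

**(F3)** *If $q_b\ge4x_1/\kappa$, then $m_{b+1}\le K$.* For $m>K$ we have $\Delta_m^2\ge x_2/4\ge\Delta_n^2/4$. Hence $Bq_b\Delta_m^2\ge C_\infty x_1\Delta_n^2\ge n$.

**(F4)** *$x_1/q_s\le2n\kappa^{-2s}$.* This is clear for $s=0$. If $s\ge1$, then $p_0x_1<z\le p_0w(p_0)$. So $w(p_0)$ is attained at some $k\ge2$, and Lemma 3.1(b) gives $z\le2np_0^2$. Rank 1 is not admissible at step $s-1$, so (F1) gives $x_1/p_s<z/(\kappa p_{s-1}p_s)\le2n\kappa^{-2s}$.

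**(F5)** *If $s\ge1$, then $K\le8n\kappa^{1-2s}$.* Since $p_0<p_s<x_1$, we have $p_s\le x_2$. Thus $x_K>p_s/4\ge p_{s-1}$. If $s=1$, use $Kx_K\le2np_0$ and (F1). If $s\ge2$, then $K$ is not admissible at step $s-2$, so $K<4z/(\kappa p_{s-2}p_s)\le8n\kappa^{1-2s}$.

*Separated case.* Here $K=2$, so (F3) forces $q_{r-1}<4x_1/\kappa\le x_1$. Hence $s=r-1$, and (F4) gives $\kappa^{2r-1}<8n$. This is impossible for $\kappa=8n^{1/(2r-1)}$.

*General case.* If $r=1$, (F2) gives $\kappa\le n^2$. If $r\ge2$, there are three possibilities.

- If $s=0$, (F2) gives $\kappa^{r-1}\le n$.
- If $s\ge1$ and $q_s\ge4x_1/\kappa$, then $m_{s+1}\le K$. By (F2), $\kappa^{r-s-1}\le K$. By (F5), $\kappa^{r-1}\le8n$.
- If $s\ge1$ and $q_s<4x_1/\kappa$, then (F4) gives $\kappa^3\le\kappa^{2s+1}\le8n$. We also have $\kappa^{r-2}\le8n$. This is immediate if $s=r-1$. Otherwise $m_{s+2}\le K$ by (F3), so $\kappa^{r-s-2}\le K$ by (F2), and (F5) applies.

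Since $1/\gamma_r=\min\{r-1,\max\{3,r-2\}\}$ for $r\ge2$, each possibility gives $\kappa^{1/\gamma_r}\le8n$. So $\kappa=9n^{\gamma_r}$ is impossible for every $r$. ∎

### C.3 Proof of the lower bounds

We have $C_r(\lambda u)=\lambda^{-4}C_r(u)$, so we may ignore the constraint $u_1\le1$. Also $C_r\ge C_\infty$, so we may assume that the claimed lower bound exceeds 1.

**Separated case.** Let $\kappa=n^{1/(2r-1)}\ge32$. The *tier* of $k$ is the largest $a\in\{0,\dots,r\}$ with $k\le\kappa^{2(r-a)}$. Set $x_k=\kappa^a$ for $k$ in tier $a$, and then multiply $x_2$ by 4.

This instance is separated, with $x_1=\kappa^r$ and $x_2=4\kappa^{r-1}$. Summing over tiers gives $1\le p_0\le3$.

For $m\ge3$ we have $x_1\Delta_m^2\ge\kappa^{2r-1}=n$. For $\kappa^a\le p<\kappa^{a+1}$ with $0\le a<r$, the rank $\lfloor\kappa^{2(r-a-1)}\rfloor$ shows that $w(p)\ge n\kappa^{-a}/2$. Proposition 3.4 gives $C_\infty\le2$.

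Now let $B<\kappa/16$. We claim that $p_b\le4\kappa^b$. Assume this at step $b$. An item with $x_k>4\kappa^{b+1}$ has tier at least $b+2$, so $kx_k\le4n\kappa^{-b-1}$, and it is not admissible. This proves the claim.

For $b<r$ it follows that $Bq_b\Delta_n^2\le16B\kappa^{2r-2}<n$. Hence $m_r=n$, and $C_r\ge\kappa/16$. This completes the proof of Theorem 4.1.

**General case, $r=1$.** Take $u_1=u_2=1$, $u_3=1-\zeta$, and $u_k=n^{-1/2}$ for $k\ge4$. Then $q_0\le3/n$, so $C_1\ge n^2/(3\zeta^2)$. For small $\zeta>0$, Proposition 3.4 gives $C_\infty=3/\zeta^2$. The ratio is at least $n^2/9$.

For the other two examples we use the following consequence of (2). If $Bx_1\Delta_m^2\le\theta m$ for all $2\le m\le K'$, then

$$m_{b+1}\ge\min\{K',\,m_b/(2\theta)\}.\tag{10}$$

Indeed, either $m_b/(2\theta)\le2$, or the interval $[m_b/(2\theta),m_b/\theta)$ contains an integer.

**General case, $2\le r\le4$.** Let $\kappa=n^{1/(r-1)}\ge40$. Take

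$$x_1=n,\qquad u_2=1,\qquad u_k=1-\tfrac12\sqrt{k/n}\quad(k\ge3).$$

Then $3/16\le p_0\le1$, $w(p)\ge n$, and $x_1\Delta_m^2=m/4$ for $m\ge3$. So $C_\infty\le6$.

Let $B=2\kappa/3$. Since $q_0=1$, we have $m_1=n$. By (10) with $K'=n$ and $\theta=\kappa/6$, we get $m_r\ge n(3/\kappa)^{r-1}\ge3$. The ratio is at least $\kappa/9$.

**General case, $r\ge5$.** Let $\kappa=n^{1/(r-2)}\ge40$, so that $n\ge\kappa^3$. Let $K'=\lfloor n/\kappa\rfloor$ and take

$$x_1=n/\kappa,\qquad u_2=2\sqrt\kappa,\qquad u_k=2\sqrt\kappa-\sqrt{k\kappa/n}\quad(3\le k\le K'),\qquad u_k=1\quad(k>K').$$

Then $1\le p_0\le5$. We have $x_1\Delta_m^2=m$ for $3\le m\le K'$, and $x_1\Delta_m^2\ge n$ for $m>K'$. Also $w(p)\ge K'\kappa\ge n/2$ for $p<\kappa$, and $w(p)\ge n/\kappa$ for all $p<x_1$. So $C_\infty\le2$.

Let $B=\kappa/20$. Rank 1 is not admissible at step 0, so $q_0\le q_1\le4\kappa$. Since $B\cdot4\kappa\cdot4\kappa<\kappa^3\le n$, we get $m_2=n$. Now (10) with $\theta=B$ gives $m_3\ge K'$, and then

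$$m_r\ge K'(10/\kappa)^{r-3}\ge\tfrac12\,10^{r-3}\ge3.$$

The ratio is at least $\kappa/40$. This completes the proof of Theorem 4.2. ∎

## D Proof of Proposition 5.1

Write $\beta=\beta_r$ and $B=\kappa n$. Since $kx_k=x_k^{-\sigma}$, rank $k$ is admissible at step $b$ exactly when $x_k\le(\kappa p_b)^{1/\sigma}$. For $0\le b\le r-1$, put

$$y_b=n^{-\beta(1+\sigma+\dots+\sigma^{r-1-b})}.$$

This sequence increases from $y_0=x_n$ to $y_{r-1}=n^{-\beta}$, and it satisfies $y_{b+1}=(n^\beta y_b)^{1/\sigma}$. Also $\frac34y_0\le p_0\le y_0/(1-2\alpha)$.

Suppose $\kappa<(1-2\alpha)n^\beta$. By induction, $p_b\le y_b/(1-2\alpha)$ for all $b\le r-1$. Hence $Bp_{r-1}x_1<n$, and $m_r=n$ by Lemma 3.1(c).

Suppose $\kappa\ge2n^\beta/\Delta_3^2$. If $b<r-1$ and $p_b\ge y_b/2$, then every $k$ with $x_k\le y_{b+1}$ is admissible. Consecutive values $x_k$ differ by a factor of at most 2, so $p_{b+1}\ge y_{b+1}/2$. By induction $p_{r-1}\ge n^{-\beta}/2$. Hence $Bq_{r-1}\Delta_3^2\ge n$, and $m_r=2$. ∎
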